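# A Short Proof of the Generic Convergence Rate of the Triangular Flow for Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

In this article, we give a short proof of the convergence theorem of Alouges and Audouze for the triangular flow of a symmetric matrix. If $\lambda_p<\lambda_{p+1}$, then for almost every orthonormal initial condition, the span of the first $p$ vectors tends to the span of the first $p$ eigenvectors like $O(e^{-(\lambda_{p+1}-\lambda_p)t})$. The proof does not integrate the flow. It rests on the fact that $p$ independent solutions of a linear differential system of size $p$ control the growth of all the others. The same fact identifies the exceptional initial conditions and, for a simple spectrum, the limit of every trajectory of orthonormal frames.

*Keywords: diagonalization; triangular flow; Oja flow; Stiefel manifold; spectral gap*

## I. INTRODUCTION

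In electronic structure computations, one needs the lowest eigenvalues of a symmetric matrix $B$ together with their eigenvectors. The gradient flow of the energy on orthonormal frames only yields the space that these eigenvectors span. To separate them, Alouges and Audouze [1] use a triangular flow, in which each vector is coupled only to its predecessors. Their convergence result [1, Theorem 4.1] states that, for a simple spectrum, each of the nested spaces built from these vectors converges at a speed given by its own spectral gap. Their argument combines decreasing energies, a description of the $\omega$-limit sets and a linearization at the equilibria. It discards the unstable equilibria as nongeneric.

Up to the sign of $B$, the same system is the equation of Oja and Karhunen [2] for principal components. Liu and Liu [3] obtained its global convergence, its stable manifolds and exponential rates, using a Lyapunov function and a solution formula based on the Cholesky factorization. For square frames, the system also governs the eigenvectors in the symmetric Toda flow, which can be integrated by a QR factorization [4] or by Gram determinants [5]. The related subspace flow of Oja is studied in [6–8]. The shortest earlier argument that we know is given for that flow by Ohki [9, Remark 1], and it adapts directly to the triangular one. It identifies the moving space explicitly and then writes it as a graph over the limit space.

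In this article, we show that the moving space need not be computed. After rescaling, the $n$ rows of the frame in an eigenbasis solve one linear system of size $p$. For generic data the first $p$ rows form a basis of solutions, and their growth is known because the frame is bounded. This bounds the remaining rows, which are exactly the error. The linear system itself is known [5, 9], and so in substance are the convergence results. Our contribution is the shorter passage from the one to the others.

Section II sets the notation and states the theorem. Section III contains the proof and compares it with the argument of [9]. Section IV gives two complements that the proof does not use: the optimality of the rate, and the limit for arbitrary orthonormal initial conditions when the spectrum is simple.

## II. THE TRIANGULAR FLOW

### A. Equations and Constraints

Let $B$ be a real symmetric matrix of size $n\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $u_1,\dots,u_n$. For $1\le k\le n$, the triangular flow is

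$$
\frac{dV_i}{dt}=-BV_i+2\sum_{j<i}(BV_i,V_j)V_j+(BV_i,V_i)V_i,\qquad i=1,\dots,k. \tag{1}
$$

The initial value of $V=(V_1,\dots,V_k)$ is always taken in the Stiefel manifold

$$
St(k,n)=\{V\in\mathbb R^{n\times k},\ V^\top V=I_k\}.
$$

Fix $p\le k$ and set $W=(V_1,\dots,V_p)$. The first $p$ equations read

$$
\frac{dW}{dt}=-BW+WT, \tag{2}
$$

where $T(t)$ is the upper triangular $p\times p$ matrix such that $T+T^\top=2W^\top BW$.

The vector field is polynomial, so there is a unique maximal solution. Along it, $G=W^\top W-I_p$ satisfies

$$
\frac{dG}{dt}=-2W^\top BW+T^\top(G+I_p)+(G+I_p)T=T^\top G+GT .
$$

This equation is linear in $G$ and $G(0)=0$, hence $G\equiv0$. Taking $p=k$, we see that $V(t)$ stays in the compact set $St(k,n)$, and therefore exists for all $t\ge0$.

### B. The Convergence Theorem

The rows of $W$ in the eigenbasis are the vectors

$$
a_l=W^\top u_l=\big((V_1,u_l),\dots,(V_p,u_l)\big)^\top\in\mathbb R^p,\qquad l=1,\dots,n.
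$$

By orthonormality, $\|a_l\|\le1$ and $\sum_l\|a_l\|^2=p$. We measure the error by the quantity $d_p\ge 0$ given by

$$
d_p^2=\sum_{i=1}^p\operatorname{dist}\big(V_i,\operatorname{Span}(u_1,\dots,u_p)\big)^2=\sum_{l>p}\|a_l\|^2. \tag{3}
$$

This is the usual distance between $\operatorname{Span}(V_1,\dots,V_p)$ and $\operatorname{Span}(u_1,\dots,u_p)$. Indeed, the orthogonal projectors $P_p=WW^\top$ and $\Pi_p$ onto these spaces satisfy, in the Frobenius norm,

$$
\|P_p-\Pi_p\|_F^2=2p-2\operatorname{tr}(P_p\Pi_p)=2p-2\sum_{l\le p}\|a_l\|^2=2d_p^2. \tag{4}
$$

Finally, we set

$$
\Delta_p=\det\big((V_i(0),u_j)\big)_{1\le i,j\le p}=\det\big(a_1(0),\dots,a_p(0)\big).
$$

When $p=n$, both spaces equal $\mathbb R^n$ and there is nothing to prove.

**Theorem 2.1.** *Let $V$ solve (1) with $V(0)\in St(k,n)$. Let $1\le p\le k$ be such that $p<n$ and $\lambda_p<\lambda_{p+1}$.*

*(i) If $\Delta_p\neq0$, then $\operatorname{Span}(V_1(t),\dots,V_p(t))$ converges to $\operatorname{Span}(u_1,\dots,u_p)$, with*

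$$
d_p(t)=O\big(e^{-(\lambda_{p+1}-\lambda_p)t}\big).
$$

*(ii) If $\Delta_p=0$, then $d_p(t)\ge1$ for all $t\ge0$.*

*(iii) The initial conditions for which $\Delta_1,\dots,\Delta_k$ are all nonzero form an open dense subset of $St(k,n)$, of full measure for the rotation invariant probability.*

**Remark 2.1.** Theorem 4.1 of [1] is the case $\lambda_1<\dots<\lambda_n$. Genericity of the initial condition is not written in its statement, but is invoked in its proof. It cannot be dropped, since $V_1\equiv u_2$ solves (1) for $k=1$. By (ii), assertion (i) covers every initial condition for which the conclusion of [1] is true.

## III. PROOF OF THE CONVERGENCE THEOREM

### A. Counting Solutions

The only computation is the following one.

**Lemma 3.1.** *The $n$ functions $r_l(t)=e^{\lambda_lt}a_l(t)$ all solve the same linear system in $\mathbb R^p$,*

$$
\frac{dr}{dt}=T(t)^\top r. \tag{5}
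$$

**Proof.** By (2), $\dfrac{da_l}{dt}=-W^\top Bu_l+T^\top W^\top u_l=-\lambda_la_l+T^\top a_l$. ∎

**Proof (Theorem 2.1 (i)).** Since $\Delta_p\ne0$, the functions $r_1,\dots,r_p$ form a basis of the solutions of (5). They are $O(e^{\lambda_pt})$, because $\|a_j\|\le1$. Hence every solution of (5) is $O(e^{\lambda_pt})$, and in particular

$$
a_l(t)=e^{-\lambda_lt}r_l(t)=O\big(e^{-(\lambda_l-\lambda_p)t}\big),\qquad l>p.
$$

The estimate follows from (3). ∎

### B. The Condition on the Initial Data

**Proof (Theorem 2.1 (ii) and (iii)).** If $\Delta_p=0$, the solutions $r_1,\dots,r_p$ are linearly dependent at $t=0$, hence at all times. For each $t$, there is thus a unit vector $x\in\mathbb R^p$ orthogonal to $a_1(t),\dots,a_p(t)$, and

$$
1=\|Wx\|^2=\sum_{l>p}(x,a_l)^2\le d_p(t)^2 .
$$

This proves (ii).

The invariant probability on $St(k,n)$ is the law of the frame $V(0)$ obtained by the Gram–Schmidt process from independent standard Gaussian vectors $M_1,\dots,M_k$. For this frame, $\Delta_p$ is a nonzero multiple of $\det((M_i,u_j))_{i,j\le p}$. The latter is a polynomial in the $M_i$ which equals $1$ when $M_i=u_i$, so it is almost surely nonzero. The set in (iii) therefore has full measure and is dense. It is open by continuity. ∎

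**Remark 3.1.** The proof also holds for a complex Hermitian matrix, with adjoints in place of transposes and $(x,y)=y^*x$. Moreover, the triangular structure only serves to make (2) valid for every $p\le k$. Taking $p=k$ and $T=W^\top BW$ gives the same result for the span of all $k$ vectors in Oja's subspace flow, where the condition $\Delta_k\neq0$ is due to [6].

### C. Comparison with the Graph Argument

Applied to (2), and once the constraints and global existence are known, the argument of [9, Remark 1] (see also [8, Theorem 12]) has the following steps.

1. The matrix $Z=e^{tB}W$ satisfies $dZ/dt=ZT$.
2. Hence $W(t)$ and $e^{-tB}W(0)$ have the same range.
3. One splits $e^{-tB}W(0)$ into two blocks in the eigenbasis, and multiplies by the inverse of the upper block. The range is then the graph of $X(t)=e^{-t\Lambda_2}X(0)e^{t\Lambda_1}$, where $\Lambda_1,\Lambda_2$ are the diagonal blocks of $B$.
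4. One estimates $X(t)$. To reach Theorem 2.1, one then bounds the distance between the two spaces in terms of $X(t)$.

Lemma 3.1 is step 1 read row by row. It is also the differential form of the separation of variables in [5, Lemma 1].

Steps 2–4 are the classical analysis of subspace iteration, and they are what we remove. The normalization in step 3 is unnecessary because the flow already keeps its frame orthonormal. The bound $\|a_j\|\le1$, which comes with global existence, controls all the solutions of (5) at once. The proof of (i) thus needs no formula for the moving space, no block inverse and no graph coordinates, and it estimates the distance (3) directly.

## IV. COMPLEMENTS

### A. Optimality of the Rate

Explicit constants appear if one names the coefficients in the proof above. When $\Delta_p\neq0$, write $a_l(0)=\sum_{j\le p}c_{lj}a_j(0)$ for $l>p$. The $c_{lj}$ are the entries of the matrix $X(0)$ of Section III C. We set

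$$
S(t)=\sum_{l>p}\sum_{j\le p}c_{lj}^2\,e^{-2(\lambda_l-\lambda_j)t}.
$$

**Proposition 4.1.** *Under the assumptions of Theorem 2.1 (i), for all $t\ge0$,*

$$
\frac{S(t)}{1+S(t)}\le d_p(t)^2\le S(t). \tag{6}
$$

*For almost every initial condition, the exponent $\lambda_{p+1}-\lambda_p$ cannot be increased.*

**Proof.** Lemma 3.1 gives $r_l=\sum_{j\le p}c_{lj}r_j$ at all times. This means that $a_l=W^\top z_l$, where

$$
z_l=\sum_{j\le p}c_{lj}e^{-(\lambda_l-\lambda_j)t}u_j,\qquad \sum_{l>p}\|z_l\|^2=S.
$$

Since $z_l=\Pi_pz_l$, we have

$$
\|a_l\|^2=\|P_pz_l\|^2=\|z_l\|^2-\|(I_n-P_p)\Pi_pz_l\|^2 .
$$

Moreover, $\|(I_n-P_p)\Pi_p\|_F^2=p-\operatorname{tr}(P_p\Pi_p)=d_p^2$. Summing over $l>p$ yields $(1-d_p^2)S\le d_p^2\le S$, which is (6).

As $S(t)\to0$, it follows that

$$
\liminf_{t\to\infty}e^{(\lambda_{p+1}-\lambda_p)t}d_p(t)\ge|c_{p+1,p}|.
$$

By Cramer's rule, $c_{p+1,p}\Delta_p$ is the determinant $\Delta_p$ with $u_p$ replaced by $u_{p+1}$. It is nonzero almost everywhere, by the argument used for Theorem 2.1 (iii). ∎

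### B. Arbitrary Initial Conditions

The proof in [1] also shows that, for a simple spectrum, every trajectory tends to a frame of eigenvectors. Counting solutions recovers this fact too, and says which frame is reached.

For each $p\le k$, let $J_p$ be the set of indices $l$ such that $a_l(0)\in\mathbb R^p$ does not belong to $\operatorname{Span}(a_1(0),\dots,a_{l-1}(0))$, the empty span being $\{0\}$. Since $W(0)$ has rank $p$, the set $J_p$ has $p$ elements. A linear relation between rows survives the deletion of the last column, so $J_{p-1}\subset J_p$, with $J_0=\emptyset$. We denote by $\sigma(p)$ the only element of $J_p\setminus J_{p-1}$, and we put $\Delta_0=1$.

**Theorem 4.1.** *Assume $\lambda_1<\dots<\lambda_n$. For every $V(0)\in St(k,n)$ and every $1\le p\le k$, the vector $V_p(t)$ converges exponentially to $\varepsilon_pu_{\sigma(p)}$, for some sign $\varepsilon_p$. If $\Delta_{p-1}\Delta_p\ne0$, then $\sigma(p)=p$ and*

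$$
\|V_p(t)-\varepsilon_pu_p\|=O(e^{-g_pt}),\qquad g_p=\min_{l\ne p}|\lambda_l-\lambda_p|. \tag{7}
$$

**Proof.** Let $l\notin J_p$. By Lemma 3.1, $r_l$ is a linear combination of $r_1,\dots,r_{l-1}$ with constant coefficients. Hence $a_l\equiv0$ if $l=1$, and $a_l=O(e^{-(\lambda_l-\lambda_{l-1})t})$ otherwise. As in (4), we find that

$$
e_p:=\Big\|P_p-\sum_{j\in J_p}u_ju_j^\top\Big\|_F=\Big(2\sum_{l\notin J_p}\|a_l\|^2\Big)^{1/2},
$$

so $e_p$ tends to zero exponentially.

Set $P_0=0$, $e_0=0$ and $\alpha=(V_p,u_{\sigma(p)})$. Since $V_pV_p^\top=P_p-P_{p-1}$,

$$
2(1-\alpha^2)=\big\|V_pV_p^\top-u_{\sigma(p)}u_{\sigma(p)}^\top\big\|_F^2\le(e_p+e_{p-1})^2 .
$$

The continuous function $\alpha$ therefore has a constant sign $\varepsilon_p$ for large $t$, and then

$$
\|V_p-\varepsilon_pu_{\sigma(p)}\|^2=2(1-|\alpha|)\le2(1-\alpha^2)\le(e_p+e_{p-1})^2 .
$$

This proves the first assertion.

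If $\Delta_{p-1}\Delta_p\neq0$, then $J_q=\{1,\dots,q\}$ for $q=p-1$ and $q=p$, so $\sigma(p)=p$. For these two values of $q$, we have $e_q=\sqrt2\,d_q$ if $0<q<n$, and $e_q=0$ otherwise. Theorem 2.1 (i) now gives (7). ∎

**Remark 4.1.** The description of the limit by the ranks of submatrices of the initial frame is given in [3, Theorem 5.2], and the generic square case in [5, Theorem 3]. The exponent stated for $V_p$ in [3, Theorem 5.3] is the smallest of the first $p$ gaps. Estimate (7) only involves the gaps adjacent to $\lambda_p$, as is familiar for simultaneous iteration.

## V. CONCLUSION

The convergence theorem for the triangular flow follows from one differentiation and a count of the solutions of a linear system. For a symmetric matrix with $\lambda_p<\lambda_{p+1}$ and an orthonormal initial frame, the span of the first $p$ vectors converges to the span of the first $p$ eigenvectors exactly when $\Delta_p\neq0$. The error is then $O(e^{-(\lambda_{p+1}-\lambda_p)t})$, and this rate is generically optimal. Like Theorem 4.1 of [1], these results concern a fixed matrix. They do not cover the preconditioned or Hartree–Fock flows.
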